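\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}

\title{Simplifying and Sharpening the Analysis of the\\ Learning Phases of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well the input of a classifier can be recovered from its output changes during training. For a single-layer softmax network with $l$ classes, Schneider and Prabhushankar showed that the reconstruction error starts at order $1/l$, drops to order $1/l^2$, and ends at order $1/l$. They also argued that their two-point decoder is nearly optimal. Their proof uses series expansions in several stages. We give a short proof of both statements from one exact formula for the error, valid at every iteration after initialization and for every learning rate. The decoder turns out to be within a factor of two of the best affine decoder at all times. The formula also shows that the phase of small error is longer than stated by a factor of order $\sqrt l$, and that the error dips a second time before it converges.
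\end{abstract}

\section{Introduction}
A network is trained to predict labels, but its outputs also carry information about its inputs. \citet{tish17} proposed that training has a fitting phase followed by a compression phase, in which such information is discarded. \citet{saxe19} found that this picture does not hold in general. Models in which phases can be proved are therefore of interest.

\citet{sp24}, henceforth SP, gave such a model. A linear softmax classifier is trained on weak and strong samples, and a linear decoder reconstructs the input from the class probabilities. Their main result has two parts: the reconstruction error first falls and later rises (their Corollary~4), and the decoder they analyze is close to optimal (their Theorem~5). The proof divides training into ranges of weight values, expands two error terms on each range, converts the ranges into iteration counts, and finally perturbs the decoder. We know of no other proof.

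We replace this argument by an exact computation in three steps. First, we write the output as a mixture of the uniform distribution and the true label. The mixing weight depends on the parameters through a single number, the margin. Second, we split the error of an arbitrary decoder into its mean over the classes and the remainder. Each piece is a squared distance in the plane, which gives the error of SP's decoder and the optimal error at once. Third, one elementary inequality, valid for all margins, bounds the resulting expression. No stages or series expansions are needed, and no result of SP is used.

We first state the model and the results, and then describe what the formula says about the middle of training. A discussion and related work follow. All proofs are in the appendix.

\section{Theoretical analysis}
SP regard the ratio $k\ge2$ of feature strengths as a constant and the number of classes $l$ as large. The formulas of this section hold for all $k>1$ and $l\ge2$.

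\subsection{Definitions and Assumptions}
The model is that of SP.

\medskip\noindent\textbf{Data:}
The $d$ attributes are partitioned into blocks $A_0,\dots,A_{l-1}$ of size $d/l$, one per class. The dataset $D$ consists of $2l$ groups $C^y_v$ of equal size, indexed by a class $y$ and a strength $v\in\{1,k\}$. A sample $x\in C^y_v$ has label $y$, with $x_i=v$ for $i\in A_y$ and $x_i=0$ otherwise. It is \emph{weak} if $v=1$ and \emph{strong} if $v=k$. Sums over $v$ run over $\{1,k\}$, and sums over $c$ run over all classes.

\medskip\noindent\textbf{Network:}
The logits are $o_c(x)=\sum_i w_{c,i}x_i$, and the class probabilities are $q(y|x)=e^{o_y(x)}/\sum_c e^{o_c(x)}$. We write $q(c|C^y_v)$ for the common value on a group. A superscript $(t)$ denotes the iteration and is dropped when $t$ is fixed.

\begin{assumption}[Weight Initialization]
All weights start at $w^{(0)}_{c,i}=1/d$.
\end{assumption}

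\noindent\textbf{Loss and Optimization:}
We run gradient descent with learning rate $\lambda>0$ on the average over $D$ of $-\log q(y|x)$. Thus
\begin{equation}\label{eq:gd}
w^{(t+1)}_{c,i}=w^{(t)}_{c,i}+\frac{\lambda}{|D|}\sum_{(x,y)\in D}\bigl(\one_{c=y}-q^{(t)}(c|x)\bigr)x_i .
\end{equation}
The unit of time in SP's result is
\[
\tau:=\frac{2l}{\lambda d(k+1)} .
\]

\noindent\textbf{Reconstruction:}
Fix a class $y$ and an attribute $j\in A_y$. For a function $h$ on the samples, let $\|h\|^2$ be the average of $h^2$ over $D$.

\begin{definition}[Decoders and their Error]
A \emph{decoder} is a function $g(x)=b+\sum_c s_c\,q(c|x)$ with real coefficients. Its error is $\|g-x_j\|^2$. At iteration $t$, we denote a decoder of least error by $g_j^{opt}$ and its error by $\Ropt^{(t)}$.
\end{definition}

\begin{definition}[Two-Point Decoder]
At $t=0$, the decoder $g_j$ is the constant $(k+1)/l$. For $t\ge1$ it is
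\[
g_j(x):=k\,\frac{q(y|x)-q(y|C^{y'}_k)}{q(y|C^y_k)-q(y|C^{y'}_k)},\qquad y'\ne y .
\]
Its error is denoted by $R^{(t)}$.
\end{definition}
By Lemma~\ref{lem:dyn}, the denominator is positive and the choice of $y'$ does not matter. Hence, for $t\ge1$, $g_j$ reconstructs every strong sample exactly.

\subsection{Analysis}
Suppose that the logit of the true class exceeds all others by $vm$ on samples of strength $v$. The output is then a mixture of the uniform distribution and the true label, in which the label has weight $a_v(m)$, where
\[
a_v(m):=\frac{e^{vm}-1}{e^{vm}+l-1}.
\]
Gradient descent preserves this form, and the margin $m$ follows the recursion
\begin{equation}\label{eq:m}
m_0=0,\qquad m_{t+1}=m_t+\frac{\lambda d}{2l^2}\sum_v v\bigl(1-a_v(m_t)\bigr).
\end{equation}
A decoder can rescale its input, so only the ratio
\[
\rho(m):=a_1(m)/a_k(m)\in(0,1),\qquad m>0,
\]
matters. The error measures how far this ratio is from the true ratio $1/k$ of the strengths.

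\begin{thm}[Exact Errors]\label{thm:exact}
For every $t\ge1$, with $\rho=\rho(m_t)$,
\begin{align}
R^{(t)}&=\frac{1}{2l^2}\Bigl((k-1)^2+(l-1)(k\rho-1)^2\Bigr),\label{eq:R}\\
\Ropt^{(t)}&=\frac{1}{2l^2}\Bigl(\frac{(k-1)^2}{2}+(l-1)\frac{(k\rho-1)^2}{1+\rho^2}\Bigr).\label{eq:Ropt}
\end{align}
\end{thm}

\noindent\textbf{Reconstruction Error:}
For small margins the softmax is almost linear, so $\rho$ is close to $1/k$. For large margins it saturates, so $\rho$ is close to $1$. This produces the phases.

\begin{cor}[Learning Phases]\label{cor:phases}
For all $k>1$, $l\ge2$ and $\lambda>0$,
\[
R^{(0)}=\frac{k^2+1}{2l},\qquad
R^{(t)}\le\frac{(k-1)^2}{2l^2}\Bigl(1+\frac{t^2}{l\tau^2}\Bigr)\quad(t\ge1),\qquad
\lim_{t\to\infty}R^{(t)}=\frac{(k-1)^2}{2l}.
\]
In particular, let $k\ge2$ and let $c_f>1$ be any constant. The error is $\Omega(k^2/l)$ at $t=0$, it is $O(k^2/l^2)$ for $1\le t\le\Theta\bigl(\frac{2l(c_f-1)}{\lambda d(k+1)}\bigr)$, whatever the constant in $\Theta$, and it is $\Omega(k^2/l)$ in the limit.
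\end{cor}

The last sentence is Corollary~4 of SP. Near-optimality follows by comparing \eqref{eq:R} and \eqref{eq:Ropt} term by term.

\begin{thm}[Approximation Error]\label{thm:approx}
For every $t\ge0$,
\[
\Ropt^{(t)}\le R^{(t)}\le2\Ropt^{(t)}
\qquad\text{and}\qquad
\|g_j-g_j^{opt}\|^2\le\frac{k^2+1}{2l}.
\]
In particular, $\|g_j-g_j^{opt}\|<2$ once $l>(k^2+1)/8$. The factor $2$ between the errors cannot be improved.
\end{thm}

SP state their Theorem~5 as $\|g_j-g_j^{opt}\|<2$ without specifying the norm, and their proof argues that the two errors have the same order. Theorem~\ref{thm:approx} gives both the comparison of errors and, for large $l$, the inequality in the norm that defines the error. It follows that the optimal decoder goes through the same phases.

\section{Duration of the Phases}
Corollary~\ref{cor:phases} keeps the error at $O(k^2/l^2)$ up to time $\sqrt l\,\tau$, rather than only up to time $O(\tau)$. The next result, which is not needed above, shows that this is the true length of the first phase of small error. It also shows that the error does not simply increase afterwards. The reason is that $k\rho$ first falls below $1$ and finally tends to $k$, so it must cross $1$ on the way.

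\begin{thm}[Intermediate Behavior]\label{thm:shape}
Fix $k>1$. Let $l$ be sufficiently large in terms of $k$, and let $\tau\ge1$. With constants depending only on $k$:
\begin{enumerate}
\item[(a)] $R^{(t)}=\Theta\bigl(\frac1{l^2}(1+\frac{t^2}{l\tau^2})\bigr)$ for $1\le t\le l\tau$. In particular, $R^{(t)}=\Theta(1/l)$ at $t=\lfloor l\tau\rfloor$.
\item[(b)] There is an iteration $t>l\tau$ with $m_t=\log l+O(1)$ and $R^{(t)}=O(1/l^2)$.
\end{enumerate}
\end{thm}

The error thus passes through the orders $1/l$, $1/l^2$, $1/l$, $1/l^2$ and $1/l$ in turn. By Theorem~\ref{thm:approx}, so does the optimal error.

\section{Discussion}
Our statements involve three points of interpretation.

First, SP write the argument of a decoder as the vector of logits, but they analyze reconstruction from the probabilities. We follow their analysis, since the result would be false for logits. Indeed, Eq.~\eqref{eq:S} below gives $m_tx_j=o_y-\frac{1-m_t}{l}\sum_co_c$, so the logits determine $x_j$ linearly at every $t\ge1$.

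Second, we use SP's definition of the error as an average over $D$. They later weight the groups with $x_j=0$ and $x_j\ne0$ by $1-\frac1{2l}$ and $\frac1l$ for each strength, whereas the frequencies are $\frac{l-1}{2l}$ and $\frac1{2l}$. That weighting multiplies the error of every decoder by a factor between $2$ and $3$, so it changes no order of magnitude.

Third, the inequality $\|g_j-g_j^{opt}\|<2$ cannot be read pointwise. On $C^y_k$ we have $g_j=k$, while the minimizer found in Appendix~\ref{app:exact} gives $g_j^{opt}\to(k+1)/2$. The difference eventually exceeds $2$ if $k>5$.

We do not reproduce SP's auxiliary bounds for individual stages, because two of them fail as stated. Theorem~13 of their extended version and its proof assign the error the order $\Omega(k/l)$ for $c_f/l<f<1$ and $\Theta(k^2/l)$ for $f>(\log l-1)/k$. Here $f$ is the sum of weights $S_{y,y}=\frac1l+(1-\frac1l)m_t$. But the error is $O(1/l^2)$ when $f=\Theta(l^{-1/2})$, by \eqref{eq:R} and Lemma~\ref{lem:ratio}, and also at some $f=\log l+O(1)$, by Theorem~\ref{thm:shape}(b). Their main result is unaffected.

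Like SP's proof, ours concerns deterministic initialization and the phases of decrease and increase. SP also discuss Gaussian initialization, without deriving error bounds for it, and they observe an initial plateau in experiments. We make no claim about either, nor about deeper networks.

\section{Related Work}
The model, the two-point decoder and the phase statement are due to \citet{sp24}. So are the reduction by symmetry to sums of weights and the observation that the decoder loses a factor of two in the limit. \citet{sch22} had earlier studied phases of the reconstruction error in a different model with two classes and two attributes. To our knowledge, the exact errors in Theorem~\ref{thm:exact}, the factor of two at every iteration, and Theorem~\ref{thm:shape} are new.

The dynamics of cross-entropy training have been studied widely. \citet{sou18} proved that margins diverge on separable data for sufficiently small learning rates. In our setting, divergence follows directly from \eqref{eq:m}. Tractable dynamics have been obtained from special initializations \citep{gar25}, from symmetric data \citep{tar26}, and from a limit of many classes \citep{ben26}. These works study the classifier rather than the reconstruction of its input.

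Our tools are standard. The centered label vectors used in the appendix form the simplex familiar from neural collapse \citep{pap20}. The near-linearity of the softmax for small logits is used in distillation \citep{hin15}. Splitting a squared error into a mean and contrasts is the basic step of the analysis of variance.

\section{Conclusions}
In the model of SP, the reconstruction error is a quadratic function of one number, the ratio of the network's responses to weak and strong samples. The phases, their duration and the near-optimality of the two-point decoder all follow from computing this function and its counterpart for the optimal decoder.

\appendix
\section{Appendix}
Sections~\ref{app:dyn}--\ref{app:main} contain the complete proof of the main result. Section~\ref{app:shape} proves the additional Theorem~\ref{thm:shape}. Throughout, let
\[
\phi_{y,c}:=\one_{c=y}-\frac1l,\qquad\text{so that}\qquad
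\phi_{y,c}\ne0,\quad \sum_c\phi_{y,c}=0,\quad \sum_c\phi_{y,c}^2=\frac{l-1}{l}.
\]

\subsection{Sums of weights and the margin}\label{app:dyn}

\begin{lem}\label{lem:dyn}
For all $t\ge0$, all classes $y,c$ and both strengths $v$,
\begin{equation}\label{eq:q}
q^{(t)}(c|C^y_v)=\frac1l+a_v(m_t)\,\phi_{y,c}.
\end{equation}
Moreover, $0<m_{t+1}-m_t\le1/(l\tau)$ and $m_t\to\infty$.
\end{lem}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:S}
S^{(t)}_{y,c}:=\sum_{i\in A_y}w^{(t)}_{c,i}=\frac1l+m_t\,\phi_{y,c}.
\end{equation}
This holds at $t=0$. Assume it at time $t$, and write $a_v=a_v(m_t)$. The logits on $C^y_v$ are $vS_{y,c}$, so the logit of $y$ exceeds every other by $vm_t$. Each $c\ne y$ therefore has probability $1/(e^{vm_t}+l-1)=(1-a_v)/l$. This is \eqref{eq:q} for $c\neq y$, and the case $c=y$ follows because both sides sum to $1$ over $c$.

Consequently $\one_{c=y}-q(c|C^y_v)=(1-a_v)\phi_{y,c}$. For $i\in A_y$, only $C^y_1$ and $C^y_k$ contribute to \eqref{eq:gd}, and each is a fraction $1/(2l)$ of $D$. Summing over the $d/l$ indices in $A_y$, we find that $S_{y,c}$ changes by $\frac{\lambda d}{2l^2}\sum_vv(1-a_v)\phi_{y,c}$. By \eqref{eq:m}, this completes the induction.

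The increment in \eqref{eq:m} is a positive decreasing function of $m_t$, with value $1/(l\tau)$ at $0$. If $m_t\le M$ for all $t$, every increment would be at least the positive value at $M$, a contradiction.
\end{proof}

\subsection{Reconstruction error of an arbitrary decoder}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $g=b+\sum_cs_c\,q(c|\cdot)$, let $\bar s$ be the mean of the $s_c$, and put $\beta=b+\bar s$ and $\sigma_c=s_c-\bar s$. Every $\beta$ and every vector $\sigma$ with sum zero arise in this way. By \eqref{eq:q}, on the group $C^c_v$ we have
\[
g=\beta+a_v\sigma_c,\qquad x_j=\frac vl+v\,\phi_{y,c}.
\]
Both $\sigma_c$ and $\phi_{y,c}$ sum to zero over $c$. Hence the cross term vanishes for each $v$, and
\begin{equation}\label{eq:split}
\|g-x_j\|^2=\frac12\sum_v\Bigl[\Bigl(\beta-\frac vl\Bigr)^2+\frac1l\sum_c\bigl(a_v\sigma_c-v\phi_{y,c}\bigr)^2\Bigr].
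\end{equation}
The bracket is the mean squared error on the samples of strength $v$. Substitute $\beta=z/l$ and $\sigma_c=z_c\phi_{y,c}/a_k$. Then \eqref{eq:split} becomes
\[
\|g-x_j\|^2=\frac{Q_1(z)}{2l^2}+\frac1{2l}\sum_c\phi_{y,c}^2\,Q_\rho(z_c),
\qquad Q_r(z):=(rz-1)^2+(z-k)^2 .
\]

The decoder $g_j$ is exact on strong samples, so its bracket for $v=k$ vanishes. This means that $z=k$ and $z_c=k$ for all $c$. Since $Q_r(k)=(kr-1)^2$, we obtain \eqref{eq:R}.

The minimum of $Q_r$ is the squared distance from the point $(1,k)$ to the line spanned by $(r,1)$. It equals $(kr-1)^2/(1+r^2)$ and is attained at $(k+r)/(1+r^2)$. All terms can be minimized simultaneously, because equal values $z_c$ give a vector $\sigma$ with sum zero. This proves \eqref{eq:Ropt}.
\end{proof}

\subsection{Proofs of the main statements}\label{app:main}

\begin{lem}\label{lem:ratio}
For all $m>0$, we have $|k\rho(m)-1|\le(k-1)m$.
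\end{lem}

\begin{proof}
Let
\[
\theta:=\frac{k(e^m-1)}{e^{km}-1}=\frac{\int_0^1e^{ms}\,ds}{\int_0^1e^{kms}\,ds}.
\]
Comparing the integrands gives $1\ge\theta\ge e^{-(k-1)m}\ge1-(k-1)m$. From $1/a_v=1+l/(e^{vm}-1)$ we get $k/a_k=k+\theta(1/a_1-1)$. Multiplying by $a_1$ and subtracting $1$ yields
\begin{equation}\label{eq:diff}
k\rho-1=(k-1)a_1-(1-a_1)(1-\theta).
\end{equation}
Since $0\le a_1\le1-e^{-m}\le m$, this is a difference of two numbers in $[0,(k-1)m]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
The attribute $x_j$ has mean $\mu=(k+1)/(2l)$, and $\|x_j\|^2=(k^2+1)/(2l)$. At $t=0$ we have $g_j=2\mu$, so $R^{(0)}=\|x_j-2\mu\|^2=\|x_j\|^2$.

For $t\ge1$, Lemmas~\ref{lem:dyn} and~\ref{lem:ratio} give $|k\rho-1|\le(k-1)t/(l\tau)$. Inserting this in \eqref{eq:R} gives the upper bound.

As $t\to\infty$, we have $m_t\to\infty$ and hence $\rho\to1$. So \eqref{eq:R} tends to $(k-1)^2/(2l)$.

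For the last sentence, note that $t=O((c_f-1)\tau)$ implies $t^2/(l\tau^2)=O(1/l)$, and that $(k-1)^2\ge k^2/4$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The inequality $\Ropt^{(t)}\le R^{(t)}$ holds by definition. For $t\ge1$, Theorem~\ref{thm:exact} and $1+\rho^2\le2$ give $R^{(t)}\le2\Ropt^{(t)}$. The ratio of the errors tends to $2$ as $\rho\to1$, so the factor is best possible. At $t=0$ all decoders are constant on $D$, so $\Ropt^{(0)}=R^{(0)}-\mu^2$, and $\mu^2\le(k^2+1)/(2l^2)\le R^{(0)}/2$.

Finally, $g_j^{opt}$ is the orthogonal projection of $x_j$ onto the linear space of decoders. By Pythagoras,
\[
\|g_j-g_j^{opt}\|^2=R^{(t)}-\Ropt^{(t)}\le\Ropt^{(t)}\le\|x_j\|^2=\frac{k^2+1}{2l}.\qedhere
\]
\end{proof}

\subsection{Proof for the duration of the phases}\label{app:shape}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
(a) The upper bound is in Corollary~\ref{cor:phases}. For $t\le l\tau$, Lemma~\ref{lem:dyn} gives $m_t\le1$. For $0\le m\le1$ and $l\ge4$, we have $a_1\le(e^m-1)/l\le2m/l\le1/2$. Keeping only the term $v=1$ in \eqref{eq:m} therefore gives
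\[
m_t\ge\frac{t}{2(k+1)l\tau}.
\]
The function $(1-\theta)/m$ does not depend on $l$. It is continuous and positive on $(0,1]$ and tends to $(k-1)/2$ as $m\to0$. So it is at least some $\gamma=\gamma(k)>0$ on $(0,1]$. For large $l$, \eqref{eq:diff} now gives
\[
1-k\rho(m_t)\ge\Bigl(\frac\gamma2-\frac{2(k-1)}l\Bigr)m_t\ge\frac\gamma4\,m_t .
\]
Inserting the last two bounds in \eqref{eq:R} proves the lower bound.

(b) Put $m=\log\frac{l}{k-1}+s$ with $s$ fixed. As $l\to\infty$, we have $a_k\to1$ and $a_1\to e^s/(e^s+k-1)$. The limit of $k\rho$ is thus less than $1$ for $s=-1$ and greater than $1$ for $s=1$. By continuity, for large $l$ there is an $m^*=\log l+O(1)$ with $m^*>1$ and $k\rho(m^*)=1$.

Let $t$ be the first iteration with $m_t\ge m^*$. By Lemma~\ref{lem:dyn}, it exists, it satisfies $t>l\tau$, and $m_t-m^*\le1/(l\tau)\le1/l$. For $m\ge1$,
\[
(\log a_v)'(m)=\frac{v(1-a_v)}{1-e^{-vm}}\in[0,2k],
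\]
so $|\rho'|\le2k\rho\le2k$. Hence $|k\rho(m_t)-1|\le2k^2/l$, and \eqref{eq:R} gives $R^{(t)}=O(1/l^2)$.
\end{proof}

\end{document}
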